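# Efficient Computation and Gradient Dynamics in Anonymous Two-Action Games with a Common Monotone Externality

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding an exponentially accurate Nash equilibrium of a two-action anonymous game is PPAD-complete [Liu, 2026], while linear utilities admit a polynomial-time algorithm [Fasoulakis et al., 2026]. We show that tractability extends to games whose payoffs depend on the whole distribution of play. In our games, each player's payoff difference is an affine function, with slope of either sign, of one common monotone function $g$ of the number of opponents choosing action 1. Among two-action anonymous games with nonconstant monotone payoff differences, these are exactly the ones with a min-max formulation.

We compute an $\epsilon$-well-supported Nash equilibrium in time polynomial in the input length, $\log(1/\epsilon)$, and a number $\kappa(g)$ that measures how far the increments of $g$ are from log-concave. Linear, quorum, logistic and probit externalities all have $\kappa=1$. For arbitrary monotone $g$ we obtain an FPTAS.

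We also analyze a slightly perturbed form of two-timescale gradient play, in which the minimizing players start from a common strategy. For every monotone $g$, with probability at least $1-\delta$, all but $\mathrm{poly}(n,1/\epsilon,1/\delta)$ of its iterates are $\epsilon$-Nash equilibria.

## 1 Introduction

Whether to join a protest, adopt a standard or enter a market often depends on how many others do so. Some people are drawn to a crowd and others avoid it. The effect of the crowd is rarely proportional to its size: a motion needs a quorum, network benefits saturate, and a shared cost falls as the reciprocal of the number of users. *Anonymous games* capture such situations by letting payoffs depend arbitrarily on the number of opponents who choose each action.

On the positive side, anonymous games with a constant number of actions admit approximation schemes with quasi-polynomial dependence on $1/\epsilon$ [Daskalakis and Papadimitriou, 2015, Daskalakis et al., 2016, Diakonikolas et al., 2016]. Error $n^{-1+\alpha}$ is attainable in polynomial time for each fixed $\alpha>0$ [Cheng et al., 2017]. On the negative side, exponentially small error is PPAD-complete with seven actions [Chen et al., 2015], and even with two [Liu, 2026]. Liu also rules out an FPTAS for three actions under the exponential time hypothesis for PPAD.

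Fasoulakis et al. [2026] found a tractable case: two actions and linear utilities. The pure equilibria of these games had been characterized by Vanelli et al. [2020]. Fasoulakis et al. compute an exact mixed equilibrium, using the fact that payoffs depend only on the expected count. They also observe that the players split into maximizers and minimizers of one nonconvex-nonconcave function. Their dynamics move a shared estimate of the count along a grid, and one of the profiles visited is an approximate equilibrium.

For nonlinear utilities the expected count no longer determines payoffs. A min-max formulation is not enough either, since two-team zero-sum games are PPAD-hard [Anagnostides et al., 2026, Bernasconi et al., 2026]. This leads to our question:

*Can anonymous min-max games be solved efficiently when utilities are nonlinear? Can the players reach an equilibrium by following their own payoff gradients?*

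**Our contributions.** Let $k$ be the number of opponents who choose action 1. We study games in which player $i$ gains $a_i(g(k)-\tau_i)$ by choosing action 1 instead of action 0. The *externality* $g$ is nondecreasing and common to all players. The threshold $\tau_i$ and the nonzero slope $a_i$ are personal, and slopes of both signs may occur.

**Theorem 1** (Informal; Formal Version in Theorem 3 and Corollary 1)**.** *In two-action anonymous games with a common monotone externality $g$, an $\epsilon$-well-supported Nash equilibrium can be computed in time polynomial in the input length, $\kappa(g)$ and $\log(1/\epsilon)$. If $g$ has log-concave increments then $\kappa(g)=1$. For arbitrary monotone $g$ there is an FPTAS.*

For the quorum rule $g(k)=\mathbf 1[k\ge m]$, for example, error $2^{-n}$ is attainable in polynomial time. To our knowledge, the best earlier guarantees for these games were the general ones above. Approximation cannot be avoided if the output is rational, since the only equilibrium may be irrational (Example 1).

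Our second result needs no assumption on $\kappa$.

**Theorem 2** (Informal; Formal Version in Theorem 4)**.** *In a two-action anonymous game with a common monotone externality, let the players run projected gradient ascent on their exact expected payoffs. Suppose the minimizers start from a common strategy, add a small random bias and a small weight decay, and use a larger step size than the maximizers. For suitable parameters, with probability at least $1-\delta$, all but $\mathrm{poly}(n,1/\epsilon,1/\delta)$ iterates are $\epsilon$-well-supported Nash equilibria.*

To our knowledge this is new even for linear utilities. The dynamics are uncoupled, and the bound counts exceptional iterates over the entire infinite run. Unlike the best-reply result of Babichenko [2013], it does not require each player's influence to be small.

**Technical Overview.** We reweight each outcome by the increment of $g$ at that outcome. In terms of the marginals of the reweighted distribution, the indifference conditions become linear, with only two unknown coefficients (Lemma 3). Strategies can be recovered from these marginals by a maximum-entropy convex program, as in conditional Poisson sampling [Chen et al., 1994].

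Low dimension alone does not suffice, because the recovery map could be extremely sensitive. We prove that its sensitivity is $O(\kappa^2n^2)$ once the strategies of at most two suitable players are treated as extra parameters (Lemma 4). This holds even when the mixing probabilities lie on exponentially different scales. An approximate equilibrium therefore lies on one of polynomially many analytic patches of dimension at most four, and polynomials of degree $O(\log(1/\epsilon))$ suffice to search each patch.

For the dynamics, the minimizers' problem can have many local minima. However, gradient play keeps their strategies sorted by threshold, and among sorted profiles only the global minimum is stationary (Lemma 8). We then use a Lyapunov function of the kind introduced for two-timescale min-max methods [Lin et al., 2020, Yang et al., 2020].

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm and its operator norm, and $\Pi$ for projection onto $[0,1]$.

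**Anonymous Games.** There are $n\ge2$ players with actions $\{0,1\}$. Player $i$ receives a rational payoff $u_i(s,k)\in[0,1]$ when she plays $s$ and exactly $k$ opponents play 1. The bit length of these tables is $L$. Put $\Delta_i(k)=u_i(1,k)-u_i(0,k)$. A player with constant $\Delta_i$ can be fixed to a dominant action and removed, so we assume there is none.

**Definition 1** (Common monotone externality)**.** *The game has a common monotone externality if*
$$\Delta_i(k)=a_i\,(g(k)-\tau_i)\qquad\text{for all } i,k,$$
*where $a_i\ne0$ and $g$ is nondecreasing with $g(0)=0$ and $g(n-1)=1$. Let $\sigma_i$ be the sign of $a_i$. Player $i$ is a maximizer if $\sigma_i=1$ and a minimizer otherwise.*

Linear utilities correspond to $g(k)=k/(n-1)$. Each player can read $a_i$, $g$ and $\tau_i$ from her own table, and $|a_i|\le2$.

**Definition 2** (Shape parameter)**.** *Let $c(k)=g(k+1)-g(k)$. We denote by $\kappa(g)$ the least integer $\kappa\ge1$ such that*
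$$c(k)\,c(l+1)\le\kappa\,c(k+1)\,c(l)\qquad\text{for all }k\le l \tag{1}$$
*for which the terms are defined. If there is no such integer, $\kappa(g)=\infty$.*

Thus $\kappa=1$ exactly when the increments are log-concave with no internal zeros. This covers quorum rules, capped linear functions, and any distribution function with a log-concave density, sampled at equally spaced points and normalized. Cost sharing, where $g(k)$ is proportional to $1-1/(k+1)$, has $\kappa\le3$. If all increments are at least $b>0$, then $\kappa\le\lceil b^{-2}\rceil$.

**Mixed Strategies.** In a profile $p\in[0,1]^n$, the actions $X_i$ are independent with means $p_i$. Let $K=\sum_iX_i$, and let $K_{-i}$ and $K_{-ij}$ omit the indicated players. Define
$$h_i(p)=\mathbb E\,g(K_{-i}),\qquad D_{ij}(p)=\mathbb E\,c(K_{-ij})\in[0,1].$$
The function $h_i$ does not depend on $p_i$. For $j\ne i$ we have $h_i=\mathbb E\,g(K_{-ij})+p_jD_{ij}$, so
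$$\partial h_i/\partial p_j=D_{ij},\qquad h_j-h_i=(p_i-p_j)D_{ij}. \tag{2}$$
In particular, $h_i$ is nondecreasing and 1-Lipschitz in each coordinate.

**Nash Equilibrium.** A profile is an *$\epsilon$-well-supported Nash equilibrium* if every action played with positive probability is within $\epsilon$ of a best response. We call $p$ an *$\epsilon$-solution* if, for every $i$,
$$p_i>0\ \Rightarrow\ \sigma_i(h_i(p)-\tau_i)\ge-\epsilon,\qquad p_i<1\ \Rightarrow\ \sigma_i(h_i(p)-\tau_i)\le\epsilon .$$
An $\epsilon$-solution is a $2\epsilon$-well-supported Nash equilibrium. For rational $p$ the condition can be checked in polynomial time by dynamic programming. Projecting the thresholds onto $[-1,2]$ does not change the $\epsilon$-solutions for $\epsilon<1$, so we assume $\tau_i\in[-1,2]$.

## 3 A high-precision algorithm via characterization of equilibria

Unlike linear games, our games need not have a rational equilibrium.

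**Example 1.** *Let $n=3$ and $g=(0,\frac13,1)$, so $\kappa=1$. Take two maximizers with thresholds $\frac16$ and $\frac12$, and a minimizer with threshold $\frac13$. In the unique equilibrium, the minimizer plays 1 with probability $\sqrt{15/8}-1$.*

Throughout this section, $\kappa=\kappa(g)<\infty$ and $\epsilon\in(0,\frac14]$ is rational. Omitted proofs are in Section A. We first make all increments positive.

**Lemma 1** (Pre-processing)**.** *In time $\mathrm{poly}(L,\log(1/\epsilon))$ one can construct $\tilde g:\{-1,\dots,n\}\to[-2,2]$ whose increments lie in $(0,1]$ and satisfy (1), with $|\tilde g-g|\le\epsilon$ on $\{0,\dots,n-1\}$.*

For the rest of the section we replace $g$ by $\tilde g$ and let $c_{\min}$ be its least increment. An $\epsilon$-solution of the new instance is a $2\epsilon$-solution of the old one.

### 3.1 Characterization of equilibria

Sort the minimizers by nonincreasing threshold and the maximizers by nondecreasing threshold. The *support* $(I_1,I_{\rm mix},I_0)$ of a profile lists the players who play 1, mix, and play 0. A support is *ordered* if these three sets appear in this order within each team and at most one minimizer mixes. There are $O(n^3)$ ordered supports.

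The next lemma extends Lemmas 4 and B.2 of Fasoulakis et al. [2026] to nonlinear $g$.

**Lemma 2** (Ordered equilibria)**.** *There is an exact equilibrium in which the probabilities are nonincreasing along each team and at most one minimizer mixes.*

Fix a support with $I_{\rm mix}\ne\emptyset$. Describe the mixing players by their log-odds $v_i=\ln\frac{p_i}{1-p_i}$. The *tilted distribution* on their actions is
$$\nu_v(X)\ \propto\ c(K-1)\,e^{\langle v,X\rangle},\qquad X\in\{0,1\}^{I_{\rm mix}},\quad K=|I_1|+\textstyle\sum_iX_i .$$
Let $\pi_i=\nu_v(X_i=1)$. Also let $A^+=\mathbb E\,g(K)$ and $A^-=\mathbb E\,g(K-1)$, where these expectations are under the original product distribution.

**Lemma 3** (Nonlinear self-inclusion)**.** *For every $i\in I_{\rm mix}$,*
$$h_i(p)=(1-\pi_i)A^++\pi_iA^- .$$

*Proof.* We have $g(K-X_i)=g(K)-X_i\,c(K-1)$. Take expectations and use $\mathbb E[X_i\,c(K-1)]=\pi_i\,\mathbb E\,c(K-1)=\pi_i(A^+-A^-)$. □

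Hence player $i$ is indifferent exactly when
$$\frac{\pi_i}{1-\pi_i}=\frac{A^+-\tau_i}{\tau_i-A^-}. \tag{3}$$
When all increments are equal, $\pi_i=p_i$, and this is the self-inclusion rule of the linear model.

We next bound the sensitivity of $v$ to the tilted marginals. Call player $i$ *low* if $\pi_i\le\frac12$ and *high* otherwise, and put $r_i=\min\{\pi_i,1-\pi_i\}$. A *pivot set* for $v$ consists of one player with largest $r_i$ from each nonempty class.

**Lemma 4** (Conditioning)**.** *Let $P$ be a pivot set for $v$, and let $J=I_{\rm mix}\setminus P$. The matrix*
$$R_{ij}=\frac{\partial}{\partial v_j}\ln\frac{\pi_i}{1-\pi_i}=\frac{\operatorname{Cov}_{\nu_v}(X_i,X_j)}{\operatorname{Var}_{\nu_v}(X_i)},\qquad i,j\in J,$$
*is invertible, and $\|R^{-1}\|_\infty\le\Gamma:=200\,\kappa^2n^2$.*

The bound is independent of both $v$ and $c_{\min}$. Some pivot is needed: for a quorum rule, the count is almost constant under $\nu_v$, so the full covariance matrix is almost singular.

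### 3.2 The algorithm

Fix a support and a set $P\subseteq I_{\rm mix}$ with $1\le|P|\le2$, and put $J=I_{\rm mix}\setminus P$. Let $\tau_{\rm lo}$ and $\tau_{\rm hi}$ be the extreme thresholds in $I_{\rm mix}$. Our parameter is
$$\theta=(\alpha,\beta,v_P)\in\mathbb R^d,\qquad d\le4 .$$
It encodes the guesses $A^-=\tau_{\rm lo}-e^\alpha$ and $A^+=\tau_{\rm hi}+e^\beta$. Following (3), we impose
$$F_i(v_J,\theta):=\ln\frac{\pi_i}{1-\pi_i}-\ln\frac{e^\beta+\tau_{\rm hi}-\tau_i}{e^\alpha+\tau_i-\tau_{\rm lo}}=0\qquad(i\in J). \tag{4}$$

**Lemma 5** (Recovering a profile)**.** *For every real $\theta$, system (4) has a unique real solution $v_J(\theta)$, which defines a profile $p(\theta)$. For rational $\theta$, this profile can be computed to $b$ bits in time polynomial in $L$, $\log(1/\epsilon)$, $b$, $\|\theta\|_\infty$ and the bit length of $\theta$.*

We use the constants
$$\rho=\frac1{2^{15}n^3\Gamma^2},\qquad \gamma=\frac{\epsilon\rho\,c_{\min}}{4n},\qquad B=\Big\lceil (n+2)\ln\frac1\gamma\Big\rceil,\qquad N=\Big\lceil\log_2\frac{24}\epsilon\Big\rceil .$$

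**Lemma 6** (A good patch)**.** *Either some pure profile with ordered support is an $\epsilon$-solution, or there are an ordered support, a set $P$ and a point $\hat\theta\in[-B,B]^d$ such that:*

1. *$p(\hat\theta)$ is an $(\epsilon/8)$-solution;*
2. *for every player $i$, the function $H_i(\theta)=h_i(p(\theta))$ extends holomorphically to the complex polydisc $\|\theta-\hat\theta\|_\infty<\rho$, where $|H_i|\le4$.*

Algorithm 1 enumerates the candidate patches. On each one it replaces the $H_i$ by polynomials $Q_i$ and solves
$$\sigma_i(Q_i(\theta)-\tau_i)\ge-\tfrac\epsilon4\quad(i\notin I_0),\qquad \sigma_i(Q_i(\theta)-\tau_i)\le\tfrac\epsilon4\quad(i\notin I_1). \tag{5}$$

**Algorithm 1: Equilibrium computation for a common monotone externality**

Pre-process $g$ by Lemma 1. For each ordered support:

- If $I_{\rm mix}=\emptyset$, return the pure profile if it is an $\epsilon$-solution.
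- Otherwise, for each $P\subseteq I_{\rm mix}$ with $1\le|P|\le2$, and each cube in the tiling of $[-B,B]^d$ by cubes of side $\rho/32$:
  1. Evaluate all $H_i$ to accuracy $2^{-5N}$ on the uniform grid of $(N+1)^d$ points in the cube.
  2. Interpolate these values by polynomials $Q_i$ of degree at most $N$ in each variable.
  3. If (5) has no solution in the cube, move on. Otherwise find a rational $\theta'$ within $\epsilon\rho/128$ of a solution.
  4. Approximate each mixing coordinate of $p(\theta')$ within $\epsilon/(8n)$. Return the result if it is an $\epsilon$-solution.

**Theorem 3.** *Consider a two-action anonymous game with a common monotone externality $g$ and $\kappa(g)<\infty$. For every rational $\epsilon\in(0,1)$, a rational $\epsilon$-solution can be computed deterministically in time $\mathrm{poly}(L,\kappa(g),\log(1/\epsilon))$. The same holds for an $\epsilon$-well-supported Nash equilibrium.*

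**Corollary 1.** *For every common monotone externality, an $\epsilon$-well-supported Nash equilibrium can be computed in time $\mathrm{poly}(L,1/\epsilon)$.*

*Proof.* The function $(1-\epsilon)g(k)+\epsilon k/(n-1)$ is within $\epsilon$ of $g$ and has $\kappa\le\lceil n^2/\epsilon^2\rceil$. An $\epsilon$-solution for it is a $2\epsilon$-solution for $g$. The algorithm uses only the externality, thresholds and signs, so we may apply it and rescale $\epsilon$. □

## 4 Connection to min-max optimization

We return to the original $g$. Put $G(k)=\sum_{l=0}^{k-1}g(l)$ and
$$\Phi(p)=\mathbb E\,G(K)-\sum_i\tau_ip_i .$$
Then $\partial_i\Phi=h_i-\tau_i$. Maximizers therefore wish to raise $\Phi$, and minimizers wish to lower it. For monotone payoff differences, no other anonymous games have such a formulation.

**Proposition 1.** *Suppose every $\Delta_i$ is monotone and nonconstant. The game has a common monotone externality if and only if there are a function $\phi:\{0,1\}^n\to\mathbb R$ and nonzero numbers $w_i$ such that*
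$$\Delta_i\Big(\sum_{j\ne i}s_j\Big)=w_i\,\big(\phi(1,s_{-i})-\phi(0,s_{-i})\big)\qquad\text{for all }i,s .$$

Write $p=(x,y)$, with $x$ for the minimizers and $y$ for the maximizers. Fasoulakis et al. [2026] show that a stationary point of $\max_y\Phi$ need not extend to an equilibrium. We eliminate $x$ instead.

Call $x$ a *staircase* if it has the form $(1,\dots,1,t,0,\dots,0)$. The staircases form a path, and the proof of Lemma 2 shows that $\Phi(\cdot,y)$ is convex along it. On this path the minimizers act as a single convex adversary, much as in the adversarial team games of von Stengel and Koller [1997]. The next section shows that independent learners can exploit this structure without coordinating their moves.

## 5 Gradient dynamics

Fix $\epsilon,\delta\in(0,1)$ and set
$$\mu=\frac{\epsilon\delta}{16n^2},\qquad \eta_x=\frac1n,\qquad \eta_y=\frac{\mu^2}{54\,n^6}.$$

**Algorithm 2: Two-timescale gradient play**

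- Each minimizer independently draws a bias $\xi_i$ uniformly from $[0,\epsilon/4]$, once.
- All minimizers start from the same probability. The maximizers start anywhere.
- In round $t=0,1,2,\dots$, all players update simultaneously:
$$x_i^{t+1}=\Pi\big(x_i^t-\eta_x(h_i(p^t)-\tau_i-\xi_i+\mu x_i^t)\big),\qquad y_j^{t+1}=\Pi\big(y_j^t+\eta_y(h_j(p^t)-\tau_j)\big).$$

A player needs only $n$, $\epsilon$, $\delta$, her own table and her current expected payoff difference. Together, the updates perform projected gradient descent-ascent on
$$\Psi(x,y)=\Phi(x,y)-\langle\xi,x\rangle+\tfrac\mu2\|x\|^2 .$$

Say that the biases *separate* if the minimizers' perturbed thresholds $\tau_i+\xi_i$ are pairwise at least $4\mu$ apart. In that case, index the minimizers by decreasing perturbed threshold. Call $x$ *sorted* if $x_1\ge x_2\ge\cdots$. Call $x$ *$s$-stationary for $y$* if $x_i>0$ implies $\partial_{x_i}\Psi(x,y)\le s$, and $x_i<1$ implies $\partial_{x_i}\Psi(x,y)\ge-s$.

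**Lemma 7** (Order preservation)**.** *If the biases separate, every iterate $x^t$ is sorted.*

**Lemma 8** (Error bound)**.** *Suppose the biases separate, and let $x^*$ minimize $\Psi(\cdot,y)$. If $x$ is sorted and $s$-stationary for $y$, then $\|x-x^*\|_\infty\le s/\mu$.*

The weight decay is in general much too small to make $\Psi(\cdot,y)$ convex, and Lemma 8 can fail for unsorted profiles.

**Theorem 4.** *Run Algorithm 2 on any two-action anonymous game with a common monotone externality. With probability at least $1-\delta$, all but $O(n^{11}\epsilon^{-4}\delta^{-2})$ of the profiles $p^0,p^1,\dots$ are $\epsilon$-solutions, and hence $2\epsilon$-well-supported Nash equilibria.*

The proofs are in Section C. We have not optimized the exponents.

## 6 Conclusion

Two-action anonymous games with a common monotone externality admit an FPTAS and convergent uncoupled gradient dynamics. When $\kappa(g)$ is polynomially bounded, exponentially accurate equilibria can be found in polynomial time.

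We have not removed the dependence on $\kappa$ from the high-precision bound. Our results also do not cover players with different monotone externalities, and they do not address the conjecture of Fasoulakis et al. [2026] on linear games with more than two actions.

## References

I. Anagnostides, I. Panageas, T. Sandholm, and J. Yan. The computational complexity of team zero-sum games. arXiv:2606.16139, 2026.

Y. Babichenko. Best-reply dynamics in large binary-choice anonymous games. *Games and Economic Behavior*, 81:130–144, 2013.

M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender. The complexity of min-max optimization for quadratic polynomials. arXiv:2606.17000, 2026.

X. Chen, D. Durfee, and A. Orfanou. On the complexity of Nash equilibria in anonymous games. In *STOC*, 2015.

X.-H. Chen, A. P. Dempster, and J. S. Liu. Weighted finite population sampling to maximize entropy. *Biometrika*, 81(3):457–469, 1994.

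Y. Cheng, I. Diakonikolas, and A. Stewart. Playing anonymous games using simple strategies. In *SODA*, 2017.

C. Daskalakis, A. De, G. Kamath, and C. Tzamos. A size-free CLT for Poisson multinomials and its applications. In *STOC*, 2016.

C. Daskalakis and C. H. Papadimitriou. Approximate Nash equilibria in anonymous games. *Journal of Economic Theory*, 156:207–245, 2015.

I. Diakonikolas, D. M. Kane, and A. Stewart. The Fourier transform of Poisson multinomial distributions and its algorithmic applications. In *STOC*, 2016.

M. Fasoulakis, E. Markakis, I. Panageas, C. Santorinaios, and J. Yan. Efficient computation and best-response dynamics in anonymous two-action games with linear utilities. In *NeurIPS*, 2026.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

T. Lin, C. Jin, and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. In *ICML*, 2020.

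Z. Liu. On the limits of anonymity in equilibrium computation. arXiv:2610.16848, 2026.

R. Pemantle. Towards a theory of negative dependence. *Journal of Mathematical Physics*, 41(3):1371–1390, 2000.

J. Renegar. On the computational complexity of approximating solutions for real algebraic formulae. *SIAM Journal on Computing*, 21(6):1008–1025, 1992.

M. Vanelli, L. Arditti, G. Como, and F. Fagnani. On games with coordinating and anti-coordinating agents. *IFAC-PapersOnLine*, 53(2):10975–10980, 2020.

B. von Stengel and D. Koller. Team-maxmin equilibria. *Games and Economic Behavior*, 21:309–321, 1997.

J. Yang, N. Kiyavash, and N. He. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. In *NeurIPS*, 2020.

## A Omitted proofs from Section 3

We use two standard algorithmic results.

**Fact 1** [Grötschel et al., 1988]. Given an oracle that evaluates a convex function on $\mathbb R^m$ to any requested precision, one can minimize it over a rational box to additive error $2^{-b}$ in oracle time polynomial in $b$ and the encoding length of the box.

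**Fact 2** [Renegar, 1992]. Fix the number of variables. Given polynomial inequalities with rational coefficients in dense encoding, and a rational box, one can decide whether they have a solution in the box. If so, one can output a rational point within $2^{-b}$ of such a solution. The time is polynomial in $b$ and the input length.

*Analysis of Example 1.* Put $U=1+x$ and $Y_j=1+y_j$, all in $[1,2]$. Against opponents with probabilities $q$ and $q'$, the expected externality is $((1+q)(1+q')-1)/3$. So the maximizers compare $UY_2$ with $\frac32$ and $UY_1$ with $\frac52$, and the minimizer compares $Y_1Y_2$ with 2.

If $U=1$, then $Y_2=1$, then $Y_1=1$, and the minimizer deviates. If $U=2$, then $Y_1=2$, then $Y_2=2$, and she deviates again. Thus she mixes, and $Y_1Y_2=2$.

The pair $(Y_1,Y_2)=(2,1)$ would require $\frac32\le U\le\frac54$, and $(1,2)$ would require $2U\le\frac32$. Hence both maximizers mix, which gives $2U^2=\frac32\cdot\frac52$. □

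*Proof of Lemma 1.* Since $\kappa<\infty$, the positive increments occupy an interval $[k_0,k_1]$. Let $c_*$ be the least of them and put $\lambda=\epsilon c_*/n$. Keep these increments, and set
$$\tilde c(k)=c(k_0)\lambda^{k_0-k}\quad(-1\le k<k_0),\qquad \tilde c(k)=c(k_1)\lambda^{k-k_1}\quad(k_1<k\le n-1).$$
Let $\tilde g(0)=0$. The new increments sum to at most $n\lambda\le\epsilon$.

For positive increments, (1) says that a ratio of consecutive increments is at most $\kappa$ times any earlier such ratio. The old ratios lie in $[\lambda,1/\lambda]$. The new ones equal $1/\lambda$ on the left and $\lambda$ on the right, so (1) persists. □

*Proof of Lemma 2.* Let there be $n_x$ minimizers. For $S\in[0,n_x]$, let $x(S)$ be the staircase with sum $S$. Let $K_y$ count the maximizers who play 1, and define $\Phi$ as in Section 4. On $[k-1,k]$, the function $S\mapsto\Phi(x(S),y)$ is affine with slope
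$$s_k=\mathbb E\,g(K_y+k-1)-\tau_k .$$
These slopes are nondecreasing in $k$, so the function is convex. Also, $\Phi$ is affine in each $y_j$. By Kakutani's theorem there is a pair $(S,y)$ at which $S$ minimizes $\Phi(x(\cdot),y)$ and every maximizer best responds.

We check the individual minimizers.

- If $x_i>0$, let $k=\lceil S\rceil\ge i$. Optimality gives $s_k\le0$. At most $k-1$ other minimizers can play 1, and $\tau_i\ge\tau_k$. Hence $h_i-\tau_i\le s_k\le0$.
- If $x_i<1$, let $k=\lfloor S\rfloor+1\le i$. Optimality gives $s_k\ge0$. At least $k-1$ other minimizers play 1, and $\tau_i\le\tau_k$. Hence $h_i-\tau_i\ge s_k\ge0$.

So the profile is an equilibrium. Finally, suppose two maximizers have $\tau_i\le\tau_j$ and $p_i<p_j$. Then $h_i\le\tau_i\le\tau_j\le h_j$. But $D_{ij}>0$, so (2) gives $h_i>h_j$, a contradiction. □

We now prove the conditioning bound. Its first step is an approximate form of the negative correlation of distributions with log-concave cardinality weights [Pemantle, 2000].

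*Proof of Lemma 4.* All probabilities refer to $\nu=\nu_v$. Put $z_i=e^{v_i}$ and $r_*=\max_{i\in I_{\rm mix}}r_i$. Exchanging two actions leaves $K$ unchanged, so
$$\nu(X_i=0,X_j=1)=\frac{z_j}{z_i}\,\nu(X_i=1,X_j=0). \tag{6}$$
The same identity holds conditionally on all other coordinates.

*Step 1: a pair inequality.* For $i\ne j$, write $\nu_{ab}=\nu(X_i=a,X_j=b)$. We claim that
$$\nu_{00}\nu_{11}\le2\kappa\,\nu_{01}\nu_{10}. \tag{7}$$
Let $c_l=c(|I_1|+l-1)$. Let $E_l$ be the $l$th elementary symmetric polynomial in the numbers $z_k$, $k\in I_{\rm mix}\setminus\{i,j\}$. Put $t_l=c_{l+1}E_l$ and $T=\sum_lt_l$. Up to one common factor,
$$\nu_{00}=\sum_lc_lE_l,\qquad \nu_{10}=z_iT,\qquad \nu_{01}=z_jT,\qquad \nu_{11}=z_iz_j\sum_lc_{l+2}E_l .$$
Consider a term $c_lc_{m+2}E_lE_m$ of the product of the two sums. If $l\le m+1$, it is at most $\kappa\,t_lt_m$ by (1). If $l\ge m+2$, Newton's inequalities give $E_lE_m\le E_{l-1}E_{m+1}$, so it is at most $t_{l-1}t_{m+1}$. The terms therefore sum to at most $(\kappa+1)T^2$, which proves (7).

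*Step 2: covariances.* We claim that, for $i\ne j$,
$$|\operatorname{Cov}(X_i,X_j)|\le 8\kappa\,\frac{r_ir_j}{r_*}. \tag{8}$$
Let $Z_i=X_i$ for low players and $Z_i=1-X_i$ for high players. The left side of (8) is $|\mathbb EZ_iZ_j-r_ir_j|$, so it suffices to bound $\mathbb EZ_iZ_j$ by the right side.

If both players are low, (7) gives
$$\nu_{11}=\nu_{11}(\nu_{00}+\nu_{01}+\nu_{10}+\nu_{11})\le2\kappa(\nu_{10}+\nu_{11})(\nu_{01}+\nu_{11})=2\kappa\,r_ir_j .$$
The case of two high players is symmetric.

Now let $i$ be high and $j$ low. If $\max\{r_i,r_j\}>r_*/2$, then $\mathbb EZ_iZ_j\le\min\{r_i,r_j\}\le2r_ir_j/r_*$. Otherwise choose $k$ with $r_k=r_*$, so $k\ne i,j$. Then
$$\nu(X_i=1,X_k=0)\ge1-\pi_k-r_i\ge\frac{1-\pi_k}2,\qquad \nu(X_j=0,X_k=1)\ge\pi_k-r_j\ge\frac{\pi_k}2 .$$
By (6), $r_i\ge\frac{z_k}{z_i}\cdot\frac{1-\pi_k}2$ and $r_j\ge\frac{z_j}{z_k}\cdot\frac{\pi_k}2$. Hence $r_ir_j\ge\frac{z_j}{z_i}\cdot\frac{r_*}8$. Identity (6) also gives $\mathbb EZ_iZ_j\le z_j/z_i$, and (8) follows.

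*Step 3: variances.* Let $w\in\mathbb R^{I_{\rm mix}}$ vanish on $P$. We claim that
$$\operatorname{Var}\langle w,X\rangle\ge\frac{r_iw_i^2}{10\kappa}\qquad(i\in J). \tag{9}$$
Assume $i$ is low; the high case follows by exchanging the names of the actions. Let $j$ be the low pivot, and use the notation of Step 1. From $\pi_i\le\pi_j\le\frac12$ we get $\nu_{10}\le\nu_{01}\le\frac12$.

Condition on $X_i+X_j$ and on all other coordinates. By (6) and the law of total variance,
$$\operatorname{Var}\langle w,X\rangle\ge w_i^2\,\frac{\nu_{10}\nu_{01}}{\nu_{10}+\nu_{01}}\ge\frac{w_i^2\,\nu_{10}}2 .$$
If $\nu_{10}\ge\frac14$, then $r_i\le2\nu_{10}$. Otherwise $\nu_{00}=1-\pi_j-\nu_{10}\ge\frac14$, and (7) gives $\nu_{11}\le4\kappa\nu_{10}$. In both cases $r_i\le5\kappa\nu_{10}$, which proves (9).

*Step 4: inversion.* Suppose $\|Rw\|_\infty\le1$, and extend $w$ by zero on $P$. Then $|\operatorname{Cov}(X_i,\langle w,X\rangle)|\le\operatorname{Var}X_i\le r_i$ for $i\in J$. With $S=\sum_ir_i|w_i|$, this gives $\operatorname{Var}\langle w,X\rangle\le S$.

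By (9), each term $r_i|w_i|$ is at most $\sqrt{10\kappa r_*S}$. Summing yields $S\le10\kappa n^2r_*$. Since $R_{ii}=1$ and $\operatorname{Var}X_i\ge r_i/2$, inequality (8) gives
$$|w_i|\le1+\sum_{j\ne i}|R_{ij}||w_j|\le1+\frac{16\kappa S}{r_*}\le1+160\kappa^2n^2\le\Gamma .$$
By scaling, $R$ has trivial kernel and $\|R^{-1}\|_\infty\le\Gamma$. □

*Proof of Lemma 5.* There is nothing to solve if $J=\emptyset$. Otherwise (4) prescribes values $q_i\in(0,1)$ for the marginals $\pi_i$, $i\in J$. Consider
$$f(v_J)=\ln\sum_Xc(K-1)e^{\langle v,X\rangle}-\sum_{i\in J}q_iv_i .$$
Its gradient is $(\pi_i-q_i)_{i\in J}$. Its Hessian is the covariance matrix of $X_J$, which is positive definite because $\nu_v$ has full support. Also,
$$f(v_J)\ge\ln c_{\min}+\sum_{i\in J}\min\{q_i,1-q_i\}\,|v_i| .$$
So $f$ has exactly one critical point, its minimizer.

Given all other coordinates, the odds of $X_i=1$ lie between $c_{\min}e^{v_i}$ and $e^{v_i}/c_{\min}$. This has two consequences. First, at the minimizer,
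$$|v_i|\le\Big|\ln\frac{q_i}{1-q_i}\Big|+\ln\frac1{c_{\min}},$$
so the minimizer lies in a box of polynomial radius. Second,
$$\operatorname{Var}\langle w,X\rangle\ge\tfrac14\,w_i^2\,c_{\min}e^{-|v_i|}\qquad\text{for every }i,$$
so $f$ is $2^{-\mathrm{poly}}$-strongly convex on that box.

The sum in $f$ is a combination of elementary symmetric polynomials, and dynamic programming evaluates it to any precision in polynomial time. Fact 1 and strong convexity now give the minimizer to $b$ bits. □

*Proof of Lemma 6.* *Step 1: rounding.* Let $p^*$ be the equilibrium of Lemma 2. One of the $n+1$ intervals $(\gamma^{t+1},\gamma^t]$, $t=1,\dots,n+1$, contains none of the numbers $\min\{p_i^*,1-p_i^*\}$. For this $t$, round every coordinate within $\gamma^{t+1}$ of 0 or 1 to that endpoint.

The resulting profile $\hat p$ has ordered support, and its mixing coordinates lie in $(\gamma^t,1-\gamma^t)$. By (2),
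$$|h_i(\hat p)-h_i(p^*)|\le n\gamma^{t+1}\le\epsilon/16 .$$
So $\hat p$ is an $(\epsilon/16)$-solution. If it is pure, we are done.

Otherwise let $\hat v$ be its log-odds, let $P$ be a pivot set for $\hat v$, and evaluate $A^\pm$ at $\hat p$. For $i\in I_{\rm mix}$,
$$A^+-h_i(\hat p)=\mathbb E[X_i\,c(K-1)],\qquad h_i(\hat p)-A^-=\mathbb E[(1-X_i)\,c(K-1)] .$$
Both quantities are at least $c_{\min}\gamma^t$, and their ratio is $\pi_i/(1-\pi_i)$. Since $h_i(p^*)=\tau_i$, replacing $h_i(\hat p)$ by $\tau_i$ changes each by a relative amount of at most $n\gamma/c_{\min}=\epsilon\rho/4$.

Hence $\tau_{\rm lo}-A^-$ and $A^+-\tau_{\rm hi}$ lie in $[\gamma^{n+2},1]$. The point
$$\hat\theta=\big(\ln(\tau_{\rm lo}-A^-),\ \ln(A^+-\tau_{\rm hi}),\ \hat v_P\big)$$
therefore lies in $[-B,B]^d$, and
$$\|F(\hat v_J,\hat\theta)\|_\infty\le\epsilon\rho. \tag{10}$$

*Step 2: complex estimates.* Regard $F$ as a function of the displacement $\zeta$ from $(\hat v_J,\hat\theta)$. The difference $F_i(\zeta)-F_i(0)$ is a signed sum of four terms $\ln\mathbb E\,e^{\langle a,\zeta\rangle}$. In each, $a$ is a random 0/1 vector with at most $n$ ones.

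For complex $\zeta$ with $\|\zeta\|_\infty\le\frac1{4n}$, we have $|e^{\langle a,\zeta\rangle}-1|<0.29$. So each term is holomorphic and has modulus at most $\frac12$, and $\|F(\zeta)-F(0)\|_\infty\le2$. Cauchy's estimate and then the Schwarz lemma give, for $\|\zeta\|_\infty\le\frac1{8n}$,
$$\|DF(\zeta)\|_\infty\le16n,\qquad \|DF(\zeta)-DF(0)\|_\infty\le256n^2\|\zeta\|_\infty. \tag{11}$$

*Step 3: contraction.* Let $R$ be the matrix of Lemma 4 at $\hat v$. Put $\rho_0=1/(512n^2\Gamma)$, so that $\rho=\rho_0/(64n\Gamma)$. For complex $\theta$ with $\|\theta-\hat\theta\|_\infty<\rho$, define
$$T_\theta(v_J)=v_J-R^{-1}F(v_J,\theta).$$
On the complex polydisc $\|v_J-\hat v_J\|_\infty\le\rho_0$, Lemma 4 and (11) bound the derivative of $T_\theta$ by $256n^2\Gamma\rho_0=\frac12$. By (10) and (11),
$$\|T_\theta(\hat v_J)-\hat v_J\|_\infty\le\Gamma(\epsilon\rho+16n\rho)\le\rho_0/2 .$$
So $T_\theta$ is a contraction of this polydisc into itself. Its fixed point is the uniform limit of the iterates of $\hat v_J$, and is therefore holomorphic in $\theta$. It is real for real $\theta$, so by Lemma 5 it extends $v_J(\theta)$. (If $J=\emptyset$, Steps 2 and 3 are vacuous.)

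At $\theta=\hat\theta$, the contraction and (10) give $\|v_J(\hat\theta)-\hat v_J\|_\infty\le2\Gamma\epsilon\rho$. Thus $|H_i(\hat\theta)-h_i(\hat p)|\le2n\Gamma\epsilon\rho\le\epsilon/16$ for all $i$. Since $p(\hat\theta)$ and $\hat p$ have the same support, item 1 follows.

For item 2, let $\omega=(v_J(\theta),v_P)-\hat v$, so $\|\omega\|_\infty\le\frac1{4n}$. Then
$$H_i(\theta)=\frac{\mathbb E_{\hat p}\big[g(K_{-i})\,e^{\langle\omega,X\rangle}\big]}{\mathbb E_{\hat p}\big[e^{\langle\omega,X\rangle}\big]}$$
is holomorphic, with modulus at most $2\cdot1.29/0.71<4$. □

*Proof of Theorem 3.* We analyze Algorithm 1 for $\epsilon\le\frac14$, which we may take to be a power of two. Pre-processing and passing to well-supported equilibria each lose a factor of two, so the theorem follows by rescaling $\epsilon$.

*Running time.* There are $O(n^5)$ choices of a support and a set $P$. Each has at most $(64B/\rho)^4$ cubes. Here $B=\mathrm{poly}(L,\log\kappa,\log(1/\epsilon))$ and $1/\rho=\mathrm{poly}(n,\kappa)$. Each cube takes polynomial time by Lemma 5 and Fact 2.

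*Correctness.* The algorithm verifies its output, so it suffices to show that it returns something. This is clear in the first case of Lemma 6. In the second case, consider a cube containing $\hat\theta$, with center $\theta_0$.

Each $H_i$ is bounded by 4 on the polydisc of radius $\rho/2$ around $\theta_0$, and the cube has radius $\rho/64$. By Cauchy's estimate, the homogeneous Taylor term of degree $j$ is at most $4\cdot32^{-j}$ on the cube. So the Taylor polynomial of total degree $N$ has error at most $2^{-5N}$ there.

For $N+1$ equally spaced nodes, the $j$th Lagrange basis polynomial is bounded by $\binom Nj$ on the interval they span. Interpolation in $d\le4$ variables thus amplifies errors by at most $2^{4N}$. It also reproduces the Taylor polynomial exactly. Hence, on the cube,
$$|Q_i-H_i|\le2^{-5N}+2^{4N}\cdot2\cdot2^{-5N}\le3\cdot2^{-N}\le\epsilon/8 .$$

It follows that $\hat\theta$ satisfies (5), and that every solution $\theta$ of (5) in the cube gives a $(3\epsilon/8)$-solution $p(\theta)$. Within distance $\rho/4$ of $\theta_0$, each $H_i$ is $(16/\rho)$-Lipschitz in the maximum norm, again by Cauchy's estimate. Passing to $\theta'$ therefore adds at most $\epsilon/8$ to the error. By (2), the final approximation adds at most another $\epsilon/8$. The resulting profile passes the test. □

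## B Omitted proof from Section 4

*Proof of Proposition 1.* For a common externality, take $\phi=\Phi$ with the original thresholds, and $w_i=a_i$.

Conversely, fix $i\ne j$ and a profile of the other players with $k$ ones. Computing the mixed difference of $\phi$ in coordinates $i$ and $j$ in both orders gives
$$\frac{\Delta_i(k+1)-\Delta_i(k)}{w_i}=\frac{\Delta_j(k+1)-\Delta_j(k)}{w_j}\qquad(0\le k\le n-2).$$
So every $\Delta_i$ is an affine function of $\Delta_1$ with nonzero slope. Take
$$g(k)=\frac{\Delta_1(k)-\Delta_1(0)}{\Delta_1(n-1)-\Delta_1(0)} .\qquad\square$$

## C Omitted proofs from Section 5

Suppose the biases separate, and put $\tau_i'=\tau_i+\xi_i$. For sorted $x$ and $i<j$, identity (2) gives
$$\partial_{x_j}\Psi-\partial_{x_i}\Psi=(\tau_i'-\tau_j')+(x_i-x_j)(D_{ij}-\mu)\ge3\mu. \tag{12}$$

*Proof of Lemma 7.* The initial profile is sorted. If $x$ is sorted and $i<j$, then (12) gives $x_i-\eta_x\partial_{x_i}\Psi\ge x_j-\eta_x\partial_{x_j}\Psi$. Projection preserves this inequality. □

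*Proof of Lemma 8.* The claim is trivial for $s>\mu$, so assume $s\le\mu$. If $i<j$, $x_i<1$ and $x_j>0$, then stationarity bounds the left side of (12) by $2\mu$, which is impossible. So $x$ is a staircase.

Apart from the term $-\langle\tau',x\rangle$, the function $\Psi$ is symmetric in the coordinates of $x$. Exchanging an unsorted pair would strictly lower it, so $x^*$ is sorted. It is also 0-stationary, and hence a staircase.

Any two staircases are comparable coordinatewise. Suppose $x\ge x^*$; the other case is symmetric. If $x_i>x_i^*$, then $x_i>0$ and $x_i^*<1$. Since $h_i$ is nondecreasing,
$$s\ge\partial_{x_i}\Psi(x,y)\ge\partial_{x_i}\Psi(x^*,y)+\mu(x_i-x_i^*)\ge\mu(x_i-x_i^*).\qquad\square$$

*Proof of Theorem 4.* Two given perturbed thresholds are within $4\mu$ of each other with probability at most $32\mu/\epsilon$. By a union bound, the biases separate with probability at least $1-16n^2\mu/\epsilon=1-\delta$. Assume they do.

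The Hessian of $\Psi$ has entries in $[0,1]$, so $\nabla\Psi$ is $n$-Lipschitz. Also $|\Psi|\le4n$. Define
$$V(y)=\min_x\Psi(x,y),\qquad W_t=\Psi(x^t,y^t)-2V(y^t)\in[-12n,12n].$$
Fix a round $t$, and write
$$a=\|x^{t+1}-x^t\|,\qquad b=\|y^{t+1}-y^t\|,\qquad \ell=\langle\nabla_y\Psi(p^t),\,y^{t+1}-y^t\rangle .$$
The projection inequalities give $\ell\ge b^2/\eta_y$ and $\langle\nabla_x\Psi(p^t),x^{t+1}-x^t\rangle\le-na^2$. By smoothness,
$$\Psi(p^{t+1})-\Psi(p^t)\le-\tfrac n2a^2+\ell+\tfrac n2b^2. \tag{13}$$

The gradient changes by at most $n(a+b)$ during the round. So the update rule implies that $x^{t+1}$ is $2n(a+b)$-stationary for $y^{t+1}$. Let $x^*$ minimize $\Psi(\cdot,y^{t+1})$, and put $C=3n^3/\mu$. By Lemmas 7 and 8,
$$n\,\|x^t-x^*\|\le n\Big(a+\frac{2n^{3/2}(a+b)}\mu\Big)\le C(a+b).$$
Consequently,
$$V(y^{t+1})-V(y^t)\ge\Psi(x^*,y^{t+1})-\Psi(x^*,y^t)\ge\ell-C(a+b)b-\tfrac n2b^2. \tag{14}$$

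Combining (13) and (14) gives
$$W_{t+1}-W_t\le-\tfrac n2a^2-\frac{b^2}{\eta_y}+2Cab+\big(2C+\tfrac{3n}2\big)b^2 .$$
We have $2Cab\le\frac n4a^2+2C^2b^2$ and $2C+\frac{3n}2\le C^2$. Since $\eta_y=1/(6C^2)$,
$$W_{t+1}-W_t\le-\frac n4a^2-\frac{b^2}{2\eta_y}. \tag{15}$$

Call the round *quiet* if $a\le\epsilon/(16n)$ and $b\le\epsilon\eta_y/8$. After a quiet round, the maximizers satisfy their equilibrium conditions with error at most $b/\eta_y+n(a+b)\le\epsilon/4$. The minimizers are $(\epsilon/4)$-stationary for $\Psi$, and removing the bias and weight decay adds at most $\epsilon/4+\mu$. Hence $p^{t+1}$ is an $\epsilon$-solution.

By (15), $W_t$ never increases, and every round that is not quiet lowers it by at least $\epsilon^2\eta_y/128$. The number of such rounds is therefore at most
$$\frac{24n\cdot128}{\epsilon^2\eta_y}=O\!\left(\frac{n^{11}}{\epsilon^4\delta^2}\right).\qquad\square$$
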